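# Risk Contours of Logarithmic Order for High-Dimensional Polynomial Diffusions with Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-of-squares barrier functions bound the probability that a stochastic system becomes unsafe. This paper determines how the relaxation order must grow with the dimension $n$ for such bounds to be tight. We consider polynomial diffusions on a box, over a fixed horizon, with additive noise and with degrees, coefficient sums and Lipschitz constants bounded independently of $n$. The initial law is a Lipschitz image of a Gaussian, such as a point mass or a uniform law on a box. There are $M\ge n$ hazards, which include the faces of the box.

For fixed $\delta$ and $\varepsilon$, the risk-contour program of order $O(\log M)$ exceeds the probability of coming within $\delta$ of a hazard by at most $\varepsilon$. Logarithmic order is also necessary. If the noise crosses every hazard boundary with strength at least $\nu$, an order polynomial in $\log M$, $1/\nu$ and $1/\varepsilon$ gives the exact unsafe probability to within $\varepsilon$. For sparse networks and fixed $\delta,\varepsilon$, a semidefinite program of polynomial size suffices. The worst-case version of the program can instead require order $\Omega(n)$.

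## 1 Introduction

A network is safe only if all of its parts are safe: no room overheats, and no two neighbouring vehicles collide. Under noise, one wants to bound the probability that at least one of many hazards is met. Stochastic barrier functions [2, 3] supply such bounds in a form that can be checked without simulation.

Miller, Tacchi, Henrion and Sznaier [1] search for these functions with the moment-sum-of-squares (SOS) hierarchy. One of their programs bounds the worst unsafe probability over an initial set. The other returns a *risk contour*, a polynomial that majorizes the unsafe probability at every initial point and is optimized in $L_1$. Their complexity analysis fixes either the order $k$ or the dimension $n$, and leaves open how $k$ must grow with $n$. If $k$ had to be proportional to $n$, the semidefinite program (SDP) would be exponentially large, like a grid.

Existing theory does not settle this question. Xue [4] proves completeness of an SOS hierarchy for uniformly elliptic diffusions by a qualitative argument. The convergence rates in [5, 6] and the optimal Positivstellensatz rates announced in [7] concern a fixed dimension. Compositional barrier functions [8, 9] scale to large networks, but rest on small-gain conditions and carry no guarantee of tightness. Neural networks approximate certain Kolmogorov equations without a curse of dimensionality [10], but the approximants are not safety certificates.

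This paper treats polynomial diffusions with additive noise and $M$ hazards, under the dimension-free bounds A1–A4 of Section 3.2. No stability, ellipticity or small-gain condition is imposed. The contributions are:

1. For fixed accuracy and margin, order $O(\log M)$ gives a tight risk contour, even with dense coupling. This growth is optimal.
2. If the noise is transversal to the hazards, the margin can be removed at an order polynomial in $\log M$, the inverse accuracy and the inverse noise strength.
3. If every equation and hazard involves boundedly many variables, an SDP of polynomial size attains the first guarantee.
4. The two programs of [1] behave very differently: under the same assumptions, the worst-case program can need order $\Omega(n)$.

To our knowledge, these are the first tightness guarantees for barrier SDPs of size subexponential in $n$ for nonlinear diffusions. The constants are large, and the results concern scaling rather than practical running times.

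Besides [1], the closest work is that of Zhao and Gan [11]. They turn analytic SOS identities into polynomial ones whose degree is logarithmic in a coefficient norm. Our Lemma A.2 is their truncation argument adapted to the box. We also use two older ideas. Subtracting the noise to obtain a pathwise equation goes back to Doss and Sussmann [12]. One-sided $L_1$ approximation, including its construction from concentration bounds, is familiar in pseudorandomness and learning [13, 14]. The new ingredient is a pathwise barrier function whose SOS proof has norm polynomial in $M$ for fixed accuracy and margin.

Section 2 fixes notation and recalls two Gaussian inequalities. Section 3 states the problem and the programs. Section 4 gives the bounds on the order and on the SDP size. Section 5 presents examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

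The sum of the absolute values of the coefficients of a polynomial or power series $p$ is $\|p\|_1$. Vector norms are $|\cdot|_2$ and $|\cdot|_\infty$, and $\|\cdot\|_{\rm op}$ is the spectral norm. Positive constants $C,c$ may change from line to line. They depend only on the parameters $D,\Lambda$ of Section 3.2.

The Chebyshev polynomial $T_m$ satisfies $\|T_m\|_1\le3^m$ and $|T_m|\le1$ on $[-1,1]$. Also $|T_m(z)|\le(2|z|)^m$ for $|z|\ge1$, and $T_m(1+z)\ge\frac12(1+\sqrt{2z})^m$ for $z\ge0$.

### 2.2 Gaussian Measures

**Lemma 2.1** (Gaussian isoperimetry [15]). *Let $G$ be a standard Gaussian vector and $W$ an independent Wiener process. Suppose that a measurable function $Y(G,W)$ changes by at most $\lambda(|g|_2^2+\int|\dot w|_2^2)^{1/2}$ under every Cameron–Martin shift $(g,w)$. If $\mathrm{Prob}[Y\le y_0]\ge\varepsilon$, then for $y\ge0$,*
$$\mathrm{Prob}\big[Y>y_0+\lambda(\sqrt{2\log(1/\varepsilon)}+y)\big]\le e^{-y^2/2}.$$

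**Lemma 2.2** (Nazarov's inequality [16]). *Let $(G_1,\dots,G_M)$ be jointly Gaussian, with arbitrary means and with all variances at least $s^2>0$. Then $\max_jG_j$ lies in any given interval of length $a$ with probability at most $a(\sqrt{2\log M}+2)/s$.*

## 3 Unsafety Problem and Semidefinite Programs

### 3.1 Problem Statement

Time is rescaled so that the horizon is $[0,1]$, and the state set is $X=[-1,1]^n$. Until it reaches $\partial X$, the state follows
$$dx=f(x)\,dt+\sigma\,dW, \tag{1}$$
where $f$ is polynomial and $\sigma$ is a constant matrix of any rank. The generator is
$$\mathcal Lv=\partial_tv+f\cdot\nabla v+\tfrac12\operatorname{tr}(\sigma\sigma^T\nabla^2v).$$

The *hazards* are polynomials $h=(h_1,\dots,h_M)$, with $M\ge2$. Put $\bar h=\max_jh_j$. The unsafe set is $X_u=\{x\in X:\bar h(x)\ge0\}$. For $\delta\ge0$, define
$$\tau_\delta=\inf\{t:\bar h(x_t)\ge-\delta\},\qquad P_\delta(x)=\mathrm{Prob}[\tau_\delta\le1\mid x_0=x].$$
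The unsafe probability is $P=P_0$. For an initial law $\mu_0$ we write $P_\delta(\mu_0)=\int P_\delta\,d\mu_0$.

### 3.2 Assumptions

Fix $D\ge2$ and $\Lambda\ge1$.

- **A1** The polynomials $x_i^2-1$ are among the hazards. Thus $\partial X$ is unsafe and $M\ge n$.
- **A2** Every $f_i$ and $h_j$ has degree at most $D$ and coefficient norm $\|\cdot\|_1$ at most $\Lambda$.
- **A3** $\|\sigma\|_{\rm op}\le\Lambda$, and the Jacobians satisfy $\|\nabla f\|_{\rm op},\|\nabla h\|_{\rm op}\le\Lambda$ on $X$.
- **A4** $\mu_0$ is the image of a standard Gaussian measure under a map into $X$ that is $\Lambda$-Lipschitz for the Euclidean norms.

A2 bounds the total influence received by each equation. Given A2, the Jacobian bounds in A3 hold if each variable also exerts a bounded total influence, by the Schur test. A4 covers point masses and uniform laws on sub-boxes, including $X$ itself. A longer horizon corresponds to a larger $\Lambda$.

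Two further assumptions are used only where stated.

- **A5** For some $\nu\in(0,1]$, $|\sigma^T\nabla h_j(x)|_2\ge\nu$ whenever $x\in X$ and $-\nu\le h_j(x)\le0$.
- **A6** Every $f_i$ and $h_j$ involves at most $\Delta$ variables.

### 3.3 Risk-Contour SDP

Let $\mathcal G=\{1,\ t(1-t),\ 1-x_1^2,\dots,1-x_n^2\}$. The cone $\Sigma_k$ consists of sums of terms $gs^2$ of degree at most $2k$, with $g\in\mathcal G$ and $s\in\mathbb R[t,x]$. The cone $\Sigma_k^j$ also allows $g=h_j$.

The risk-contour program of [1], with one constraint for each piece of $X_u$, is
$$
\begin{aligned}
d_k(\mu_0)=\inf_v\ &\int v(0,x)\,d\mu_0(x)\\
\text{s.t. }\ &-\mathcal Lv\in\Sigma_{\tilde k},\qquad v\in\Sigma_k,\qquad v-1\in\Sigma_k^j\quad(j=1,\dots,M).
\end{aligned}\tag{2}
$$
Here $\tilde k\in[k,k+D]$ is the dynamics degree of [1]. By optional stopping at $\tau_0\wedge1$, every feasible $v$ satisfies
$$v(0,x)\ge P(x)\qquad\forall x\in X. \tag{3}$$

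The worst-case program for a sub-box $X_0$ has the same constraints. It minimizes $\bar p$ subject to $\bar p-v(0,\cdot)$ lying in the degree-$2k$ quadratic module of $X_0$. Its value is denoted $d_k(X_0)$.

**Remark 1.** In [1], trajectories stop at $\partial X$ without being counted as unsafe. That convention deletes the face constraints from (2). The polynomials constructed below remain feasible, and their objective bound still counts near-approaches to $\partial X$.

## 4 Order of the Relaxation

### 4.1 Upper Bounds

The main result is the following.

**Theorem 4.1.** *Assume A1–A4, and let $\delta,\varepsilon\in(0,\frac12]$. If*
$$k\ \ge\ C\big(\delta^{-2}\log(1/\varepsilon)\big)^{10}\log M,$$
*then (2) has a feasible $v$ with $\int v(0,\cdot)\,d\mu_0\le P_\delta(\mu_0)+\varepsilon$. In particular,*
$$P(\mu_0)\le d_k(\mu_0)\le P_\delta(\mu_0)+\varepsilon.$$

*Proof.* See Appendices A–C. ∎

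The construction runs as follows. For each noise path, a few Picard iterations predict the trajectory, and a score $A$ adds up the predicted time spent near the hazards. A safety margin that grows along the prediction absorbs the Picard error, so $A$ decreases along every path.

The score can be of order $M$, so one cannot saturate it uniformly by a polynomial of low degree. However, $\sqrt A$ is essentially controlled by a Lipschitz function of the Gaussian inputs. A polynomial $\Psi$ of degree independent of $M$ therefore saturates it on average. The barrier is $\mathbb E\Psi(A)$. It need not approximate $P$ uniformly, and Theorem 4.3(c) shows that in general it cannot.

**Theorem 4.2.** *Assume A1–A5, and let $\varepsilon\in(0,\frac12]$. There is an absolute constant $c_0$ such that, for $k\ge C(\log M/(\nu\varepsilon))^{c_0}$, some feasible $v$ of (2) satisfies (3) and*
$$\int|v(0,x)-P(x)|\,d\mu_0(x)\le\varepsilon.$$

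*Proof.* See Appendix D. ∎

### 4.2 Lower Bounds

**Theorem 4.3.** *For all large $n$ there are systems satisfying A1–A3, with $D=3$, $\Lambda=25$ and $M\le n+1$, that have the following properties.*

*(a) Logarithmic order is necessary. For one system, A4 holds, A5 holds with $\nu=1/(10\sqrt{\log n})$, and $P_{1/2}(\mu_0)\le2/n$. Yet $d_k(\mu_0)\ge1-e^{-\sqrt n}$ for all $k\le(\log n)/10$.*

*(b) The worst-case program can need linear order. For a second system, $P_{1/4}$ vanishes on $X_0=[-\frac12,\frac12]^n$, yet $d_k(X_0)\ge1$ for all $k\le cn$.*

*(c) A4 cannot be dropped. For a third system and each $k\le c\sqrt n$, some initial law has $d_k(\mu_0)\ge P_{1/2}(\mu_0)+\frac13$.*

*Proof.* See Appendix F. Parts (b) and (c) are direct consequences of known lower bounds [17, 18]. ∎

### 4.3 Computational Complexity

Program (2) has $O(Mn)$ Gram matrices, each of size at most $(n+2)^{k+D}$. Suppose $M$ is polynomial in $n$. For fixed $\delta,\varepsilon$, Theorem 4.1 then gives an SDP of size $n^{O(\log n)}$. By Theorem 4.3(a), this is the correct worst-case size when all monomials are used. Theorem 4.2 gives quasi-polynomial size when $1/\nu$ and $1/\varepsilon$ are polylogarithmic in $n$.

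For sparse networks most monomials can be discarded. Call the number of distinct state variables in a monomial its *width*.

**Theorem 4.4.** *Assume A1–A4 and A6. Theorem 4.1 remains true if every squared polynomial in (2) uses only monomials of width at most*
$$w=C_\Delta\big(\delta^{-2}\log(1/\varepsilon)\big)^4,$$
*where $C_\Delta$ depends only on $D,\Lambda,\Delta$. For fixed $\delta,\varepsilon$, the restricted SDP of order $O(\log M)$ has size polynomial in $M$.*

*Proof.* See Appendix E. ∎

## 5 Examples

### 5.1 Bistable Units with Dense Coupling

Consider
$$dx_i=\Big(x_i-4x_i^3+\sum_lw_{il}(x_l-x_i)\Big)dt+\sigma_0\,dW_i,\qquad 0<\sigma_0\le\tfrac12,$$
where the row and column sums of $(|w_{il}|)$ are bounded by a constant. Failure occurs when some $|x_i|$ reaches $1$. Assumptions A1–A3 hold uniformly in $n$, and A5 holds with $\nu=\sigma_0$.

Take $\sigma_0$ of order $(\log n)^{-1/2}$, the scale at which the largest of the $n$ noise terms has order one. For any $\mu_0$ satisfying A4, Theorem 4.2 certifies the failure probability to within $\varepsilon$ at an order polynomial in $\log n$ and $1/\varepsilon$.

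### 5.2 A Fleet of Platforms

The two-platform example of [1] extends to a fleet joined by cubic springs along a graph of bounded degree. Take the wave forcing to be additive and independent across platforms. The hazards are the faces of the box and collisions between neighbours.

The noise acts only on velocities, so A5 fails, but A1–A3 and A6 hold. For fixed $\delta,\varepsilon$ and $\mu_0$ as in A4, Theorem 4.4 bounds the probability of any failure in the fleet with an SDP of polynomial size. The bound exceeds $P_\delta(\mu_0)$ by at most $\varepsilon$.

## 6 Conclusion

Under A1–A4, and for fixed margin and accuracy, the order needed for tight risk contours is $\Theta(\log M)$ in the worst case. Sparse networks admit tight certificates of polynomial size, while the worst-case program can remain exponentially large. The proof uses additive noise in an essential way. State-dependent noise, networks with hubs that violate A3, and the best dependence on $\delta$, $\varepsilon$ and the horizon remain open.

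## Appendix A: Certified Inequalities

Let $\mathcal A$ be the Banach algebra of real power series in $(t,x)$ with norm $\|p\|=\sum_\alpha|p_\alpha|2^{|\alpha|}$. Integrals of its elements are Bochner integrals. For $K\ge2$, let $\mathcal C_K$ be the closure in $\mathcal A$ of the convex set of finite sums
$$\sum_lg_ls_l^2,\qquad g_l\in\mathcal G,\quad s_l\in\mathcal A,\quad\sum_l\|g_l\|\,\|s_l\|^2\le e^K.$$
We write *$p\succeq0$ at cost $K$* if $p\in\mathcal C_K$. We write $p\succeq_j0$ if $h_j$ is also allowed as a generator. For $a>0$, we write *$|p|\preceq a$ at cost $K$* if $1\pm p/a\in\mathcal C_K$. For vectors this is meant componentwise.

Certified inequalities imply the corresponding pointwise inequalities on $[0,1]\times X$. Put $L=D\,10^D\Lambda$.

**Lemma A.1.** *Suppose that all hypotheses below hold at cost $K$.*

1. *If $p\succeq0$ and $\|s\|\le e^K$, then $s^2p\succeq0$ at cost $3K$. Integrating elements $\succeq0$ against a positive measure of mass at most $e^K$ gives an element $\succeq0$ at cost $2K$. The same holds for $\succeq_j$.*
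2. *If $|p|\preceq a$, then $\|p\|\le ae^K$. Bounds may be increased, and they obey the triangle inequality for linear combinations and integrals, at the same cost $K$.*
3. *If $|p|\preceq1$, then $1-p^2\succeq0$ at cost $CK$. Conversely, $1-p^2\succeq0$ and $\|p\|\le e^K$ imply $|p|\preceq1$ at cost $CK$. If $|p|\preceq a$ and $|p'|\preceq a'$, then $|pp'|\preceq aa'$ at cost $CK$.*
4. *Let $|p|\preceq a$, and let $F$ be univariate of degree at most $d\ge1$. If $0\le F\le1$ on $[-a,a]$, then $F(p)\succeq0$ at cost $CdK$. If $|F|\le a'$ there, then $|F(p)|\preceq a'$ at cost $CdK$.*
5. *Let $F$ be one of the $f_i$ or $h_j$, and let $|p|,|p'|\preceq5$ be vectors. At cost $CK$ we have $|F(p)|\preceq L$; $\ |\nabla F(p)\cdot e|\preceq La$ if $|e|\preceq a$; and $|F(p)-F(p')|\preceq La$ if $|p-p'|\preceq a$.*

*Proof.* Item 1 follows from submultiplicativity and convexity. For item 2, note that $\mathcal C_K$ lies in the ball of radius $e^K$, and that $2p/a=(1+p/a)-(1-p/a)$. The other assertions of item 2 are convex combinations in $\mathcal C_K$, which contains $1$.

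Item 3 follows from the identities below, with $p'=1$ for the converse:
$$1-p^2=\tfrac12(1-p)^2(1+p)+\tfrac12(1+p)^2(1-p),$$
$$1\pm pp'=\tfrac12\big[(1-p^2)+(1-p'^2)+(p\pm p')^2\big].$$

For item 4, rescale to $a=1$. The Markov–Lukács theorem [19] gives $F=F_1^2+(1-z^2)F_2^2$ with $\deg F_i\le d$. Both $F_i$ are bounded by $2$ on $[-\frac12,\frac12]$, so $\|F_i\|_1\le C^d$. Substitute $z=p$ and use items 1–3. For the second assertion, apply the first to $(1\pm F/a')/2$.

For item 5, expand in monomials, telescope differences, and use A2 with items 2 and 3. The number of monomials does not affect the cost. ∎

In particular, $|x_i|\preceq1$ and $|2t-1|\preceq1$ at cost $C$. The same holds for $\sin((x_i+b)/3)$ and $\cos((x_i+b)/3)$, uniformly in $b\in\mathbb R$.

**Lemma A.2** (after [11, Lemmas 3.1–3.2]). *Let $p\succeq0$ at cost $K$, and let $\hat p$ be a polynomial of degree at most $N+D$. If $\|p-\hat p\|_1+2^{1-N}e^K\le\varepsilon$, then $\hat p+\varepsilon\in\Sigma_{2N+D}$. The same holds with $\succeq_j$ and $\Sigma^j_{2N+D}$.*

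*Proof.* Choose an admissible sum $\sum g_ls_l^2$ within $2^{-N}$ of $p$. Replace each $s_l$ by its Taylor polynomial $\hat s_l$ of degree $N$. Then $\|s_l^2-\hat s_l^2\|_1\le2^{-N}\|s_l\|^2$. Hence $e=\hat p-\sum g_l\hat s_l^2$ has degree at most $2N+D$ and $\|e\|_1\le\varepsilon$.

For a monomial $z=z_1\cdots z_i$ in the variables $t,x_1,\dots,x_n$,
$$1\pm z=\tfrac12(1\pm z)^2+\tfrac12\sum_{l\le i}(z_1\cdots z_{l-1})^2(1-z_l^2).$$
Also $1-t^2=(1-t)^2+2t(1-t)$. Thus $1\pm z\in\Sigma_i$. Summing over the monomials of $e$ gives $\varepsilon+e\in\Sigma_{2N+D}$. ∎

## Appendix B: Certified Trajectory Prediction

### B.1 Saturation

We need a bounded substitute $\varphi(y,u)$ for $y+u$. Here $y$ will be the initial point plus the noise, and $u$ the accumulated drift. Put $U=2L$.

**Lemma B.1.** *Let $0<\rho\le\frac12$ and $d=\lceil C\log(1/\rho)\rceil$. There is a function $\varphi(y,u)$, polynomial in $u$, $\sin(y/3)$ and $\cos(y/3)$, with the following properties.*

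*(a) If $y=x_i+b$ with $b\in\mathbb R$, and $|u|\preceq U$ at cost $K$, then at cost $Cd^2K$,*
$$|\varphi|\preceq5,\qquad|\varphi_y|\preceq1,\qquad|\varphi_u-\varphi_y|\preceq\rho.$$

*(b) $|\varphi(x_i,0)-x_i|\preceq\rho$ at cost $2$.*

*(c) For real $y$ and $|u|\le U$, the bounds in (a) hold numerically. If also $|y+u|\le1$, then $|\varphi(y,u)-y-u|\le\rho$.*

*Proof.* Let $J$ be the degree-$d$ Taylor polynomial of $\arcsin$. Its coefficients are nonnegative. On $[-1,1]$ it satisfies $|J|\le\pi/2$, $\ 0\le J'\le d$ and $(1-z^2)J'(z)^2\le1$.

Let $\mathsf c,\mathsf s$ be the degree-$d$ Taylor polynomials of $\cos(u/3)$ and $\sin(u/3)$, multiplied by a common factor $1-O(2^{-d})$. For $d\ge C$ we can arrange that $\mathsf c^2+\mathsf s^2\le1$ on $[-U,U]$, and that the approximation errors there are $O(2^{-d})$ in $C^1$. Define
$$S=\mathsf c(u)\sin\tfrac y3+\mathsf s(u)\cos\tfrac y3,\qquad \tilde S=\mathsf c(u)\cos\tfrac y3-\mathsf s(u)\sin\tfrac y3,\qquad\varphi=3J(S).$$
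Then $\varphi_y=J'(S)\tilde S$, and
$$
\begin{aligned}
1-S^2&=\tilde S^2+(1-\mathsf c^2-\mathsf s^2),\\
1-\varphi_y^2&=\big[1-(1-S^2)J'(S)^2\big]+J'(S)^2(1-\mathsf c^2-\mathsf s^2),\\
\varphi_u-\varphi_y&=J'(S)\big[(3\mathsf c'+\mathsf s)\sin\tfrac y3+(3\mathsf s'-\mathsf c)\cos\tfrac y3\big].
\end{aligned}
$$
By Lemma A.1, the first line gives $|S|\preceq1$ at cost $CdK$. At cost $Cd^2K$ we then obtain $|\varphi|\preceq3\pi/2$, $\ |\varphi_y|\preceq1$ and $|\varphi_u-\varphi_y|\preceq Cd2^{-d}$. This proves (a).

For (b), we have $\|\sin(x_i/3)\|=\sinh(2/3)<3/4$, so $\arcsin(\sin(x_i/3))=x_i/3$ holds in $\mathcal A$. Hence $e=\varphi(x_i,0)-x_i$ has norm at most $C(3/4)^d\le\rho/2$. By the binomial series, $1\pm e/\rho$ is the square of an element of norm at most $2$.

The first part of (c) follows by evaluating (a). For the second, $S$ is within $O(2^{-d})$ of $\sin((y+u)/3)$, the polynomial $J$ is $d$-Lipschitz on $[-1,1]$, and $|J-\arcsin|\le2\cdot3^{-d}$ on $[-\frac13,\frac13]$. ∎

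### B.2 Picard Iterates

Set $\gamma=\delta/8$ and $\rho=\gamma/(6L^2e^{4L})$. Let $r$ be the least positive integer with $(4L)^r/r!\le\gamma/(12L^2)$.

Let $\omega$ be a continuous path in $\mathbb R^n$ with $\omega_0=0$. For a restart time $b\ge0$, define $u^0_{b,s}=0$ and
$$p^l_{b,s}=\varphi\big(x+bf(x)+\omega_s,\ u^l_{b,s}\big),\qquad u^{l+1}_{b,s}=\int_b^sf(p^l_{b,s'})\,ds', \tag{4}$$
with $\varphi$ applied coordinatewise. These expressions are continuously differentiable in $b$. We omit the index $b$ when $b=0$, and a dot denotes $\partial_b$ at $b=0$.

The prediction is $p_s=p_s(x;\omega)=p^r_{0,s}$. With $\vartheta_b\omega=\omega_{b+\cdot}-\omega_b$, the definition gives the exact identity
$$p^r_{b,s}=p_{s-b}\big(x+bf(x)+\omega_b;\ \vartheta_b\omega\big),\qquad s\ge b. \tag{5}$$

**Lemma B.2.** *The following hold for all $\omega$, all $j$ and all $s\in[0,2]$. The certified bounds have cost $K_1\le C\delta^{-5}$.*

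*(a) $|h_j(p_s)|\preceq L$ and $|\nabla h_j(p_s)\cdot\dot p_s|\preceq\gamma$.*

*(b) If $s\le\gamma/(8L^2)$ and $|\omega_s|_\infty\le\gamma/(4L)$, then $|h_j(p_s)-h_j(x)|\preceq\gamma$.*

*(c) If the solution of $x_s=x+\omega_s+\int_0^sf(x_{s'})\,ds'$ stays in $X$ up to time $s$, then $|h_j(p_s)-h_j(x_s)|\le\gamma$.*

*(d) For $x,x'\in X$,*
$$|h(p_s(x;\omega))-h(p_s(x';\omega'))|_2\le C\sup_{s'\le2}|x+\omega_{s'}-x'-\omega'_{s'}|_2.$$

*Proof.* (a) By induction, $|p^l_s|\preceq5$ and $|u^l_s|\preceq Ls\le U$. Differentiating (4) gives $\dot p^0_s=\varphi_yf(x)$ and
$$\dot p^{l+1}_s=(\varphi_y-\varphi_u)f(x)+\varphi_u\Big[f(x)-f(\varphi(x,0))+\int_0^s\nabla f(p^l_{s'})\dot p^l_{s'}\,ds'\Big].$$
Since $|\varphi_u|\preceq2$, we get $|\dot p^l_s|\preceq a_l(s)$, where $a_0=L$ and $a_{l+1}(s)=3L\rho+2L\int_0^sa_l$. Thus
$$a_r(s)\le3L\rho e^{4L}+L(4L)^r/r!\le\gamma/L.$$
Lemma A.1(5) gives (a).

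(b) Write $p_s-\varphi(x,0)$ as the integral over $\zeta\in[0,1]$ of $\varphi_y\omega_s+\varphi_uu^r_s$, with the derivatives evaluated at $(x+\zeta\omega_s,\zeta u_s^r)$. This gives
$$|p_s-x|\preceq\gamma/(4L)+2Ls+\rho\le\gamma/L,$$
and Lemma A.1(5) applies.

Each Picard level multiplies the cost by at most $Cd^2$, and $d\le Cz$ with $z=\log(1/\gamma)$. The costs in (a) and (b) are therefore at most $(Cz^2)^{r+2}$. If $r\le\sqrt z$, this is at most $Ce^z$. Otherwise, the minimality of $r$ gives
$$(Cz^2)^{r+2}\le(Cr^4)^{r+2}\le C\Big(\frac{(r-1)!}{(4L)^{r-1}}\Big)^5\le C\gamma^{-5}.$$

(c) Put $e_l(s)=|p^l_s-x_s|_\infty$. Lemma B.1(c) gives $e_0\le6$ and $e_{l+1}(s)\le\rho+2L\int_0^se_l$. So $e_r\le\rho e^{4L}+6(4L)^r/r!\le\gamma/L$.

(d) Restrict the Jacobians to lines through the origin and apply Chebyshev's extrapolation inequality. This extends A3 to $\|\nabla f\|_{\rm op},\|\nabla h\|_{\rm op}\le L$ on $[-5,5]^n$. Let $a$ be the supremum in (d), and let $e_l(s)$ now be the Euclidean distance between the two $l$-th iterates. Then $e_0\le a$ and $e_{l+1}(s)\le a+2L\int_0^se_l$. Hence $e_r\le ae^{4L}$. ∎

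## Appendix C: Proof of Logarithmic Order

We prove Theorem 4.1 with $9\varepsilon$ in place of $\varepsilon$, which only changes $C$. Write $\ell=\log(1/\varepsilon)$ and $\omega=\sigma W$.

If $P_\delta(\mu_0)>1-2\varepsilon$, the feasible point $v=1$ suffices. We may therefore assume that the event $E=\{\tau_\delta>1\}$ has probability at least $2\varepsilon$ when $x_0\sim\mu_0$.

### C.1 Concentration

On $E$ the trajectory stays in $X$, so $\sup_{s\le1}|\omega_s|_\infty\le2+\Lambda$. This supremum is $\Lambda$-Lipschitz under Cameron–Martin shifts. By Lemma 2.1, it is at most $C\sqrt\ell$ with probability at least $1-\varepsilon$.

Take $\theta=c\delta^2/\ell$ with $c$ small. Then $\theta\le\gamma/(8L^2)$, and by Brownian scaling the event
$$\Omega=\Big\{\sup_{s\le2\theta}|\omega_s|_\infty\le\gamma/(4L)\Big\}$$
has probability at least $1-\varepsilon$. Define
$$Z_{j,s}=h_j(p_s)+\gamma(1+s),\qquad Y=\Big(\sum_j\int_0^{1+2\theta}(Z_{j,s}+2\gamma)_+^2\,ds\Big)^{1/2},$$
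where $Y$ is evaluated at $x=x_0\sim\mu_0$.

Suppose that $E$ occurs and $\vartheta_1\omega\in\Omega$. During $[1,1+2\theta]$, and while it remains in $X$, the state moves by at most $\gamma/L$ in $|\cdot|_\infty$. So $\bar h(x_s)\le-7\gamma$, and by A1 the state cannot reach $\partial X$ before time $1+2\theta$. Lemma B.2(c) now gives $Z_{j,s}\le-3\gamma$ for $s\le1+2\theta$, hence $Y=0$. Therefore
$$\mathrm{Prob}[Y>0]\le P_\delta(\mu_0)+\varepsilon\le1-\varepsilon. \tag{6}$$

By A3, A4 and Lemma B.2(d), $Y$ is a $C$-Lipschitz function of the Gaussian inputs. Lemma 2.1 and (6) give $\mathbb EY^{2i}\le(C\ell i)^i$ for all integers $i\ge1$. Consequently $\bar A=1+8Y^2/(\theta\gamma^2)$ satisfies
$$\mathbb E\bar A^{\,i}\le(Bi)^i,\qquad B=C\ell^2\delta^{-4}\ge2. \tag{7}$$
This bound does not involve $n$ or $M$.

### C.2 Two Increasing Polynomials

**The outer polynomial.** Let $m=\lceil CB\log^2(B/\varepsilon)\rceil$, so that $m\le C\ell^4\delta^{-5}$. Put $R=24mB$ and
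$$Q(a)=\frac1\kappa\,T_m\Big(\frac{R+1-2a}{R-1}\Big),\qquad\Psi(a)=\int_0^aQ^2,$$
where $\kappa>0$ is chosen so that $\Psi(1)=1$.

The argument of $T_m$ is at least $1$ on $[0,1]$, and at least $1+1/R$ on $[0,\frac12]$. Hence $\kappa\ge1$ and $\kappa^2\ge\frac18e^{2m/\sqrt R}$. It follows that $\|Q\|_1\le15^m$.

For $a\ge1$ we have $\kappa^2Q(a)^2\le1+(8a/R)^{2m}$. By (7),
$$\mathbb E\big[\Psi(\bar A)-1\big]\le\kappa^{-2}\,\mathbb E\big[\bar A+\bar A(8\bar A/R)^{2m}\big]\le32mB\,e^{-\sqrt{m/(6B)}}\le\varepsilon. \tag{8}$$
With $a_0=\varepsilon\,225^{-m}$, we also have $\Psi(a_0)\le\varepsilon$.

**The inner polynomial.** Set
$$\eta=\frac{a_0\theta}{14M},\qquad R_0=L+3,\qquad m_1=\lceil R_0^2\theta^{-2}\log(1/\eta)\rceil.$$
Define
$$q(z)=q_0(1-z^2/R_0^2)^{m_1},\qquad\psi(z)=\int_{-R_0}^zq^2,$$
with $q_0>0$ chosen so that $\psi(0)=1$. Then $q_0^2\le2m_1+1$.

For $0\le z\le R_0-\theta$ we have $1-(z+\theta)^2/R_0^2\le(1-z^2/R_0^2)(1-\theta^2/R_0^2)$. Together with the symmetry of $q$, this gives
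$$0\le\psi\le2\ \text{ on }[-R_0,R_0],\qquad\psi\le\eta\ \text{ on }[-R_0,-\theta],\qquad\psi\ge1\ \text{ on }[0,R_0].$$
Finally, let $\chi(s)=\psi(1+\theta-s)$. This is a cutoff at the end of the horizon.

### C.3 The Barrier Function

With $\lambda=2M\eta^2/\theta$, define
$$A(t,x;\omega)=\frac1\theta\sum_j\int_0^2\psi(Z_{j,s})\,\chi(t+s)^2\,ds+\lambda(1-t),\qquad V=\mathbb E_\omega\Psi(A).$$
For each $\omega$, $\Psi(A)$ is a polynomial in $t$ and a trigonometric polynomial in $x/3$. Its degrees and coefficients are bounded uniformly in $\omega$. Thus $V$ is of the same form, and in particular is entire.

We first certify three inequalities for $A$. Their costs are uniformly at most
$$K_2=C\big(m_1K_1+\log(M/\theta)\big)\le Cm_1K_1.$$

**Positivity.** Since $|Z_{j,s}|\preceq R_0$, Lemma A.1(4) gives $\psi(Z_{j,s})\succeq0$. Also $1-t=(1-t)^2+t(1-t)$. Hence $A\succeq0$.

**Hazards.** Let $\omega\in\Omega$ and $s\le\theta$. Lemma B.2(b) gives
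$$Z_{j,s}=h_j(x)+\big[\gamma+h_j(p_s)-h_j(x)\big]+\gamma s\succeq_j0.$$
Therefore
$$\psi(Z_{j,s})-1=Z_{j,s}\int_0^1q(\zeta Z_{j,s})^2\,d\zeta\succeq_j0.$$
Also $\chi(t+s)^2-1\succeq0$ by Lemma A.1(4). Now $A-1$ equals
$$\frac1\theta\int_0^\theta\Big[(\psi(Z_{j,s})-1)\chi(t+s)^2+\chi(t+s)^2-1\Big]ds$$
plus terms already shown to be $\succeq0$. So $A-1\succeq_j0$ for every $j$ when $\omega\in\Omega$.

**Decrease.** Let $A_b=A(t+b,\ x+bf(x)+\omega_b;\ \vartheta_b\omega)$. By (5),
$$A_b=\frac1\theta\sum_j\int_b^{b+2}\psi\big(h_j(p^r_{b,s})+\gamma(1+s-b)\big)\,\chi(t+s)^2\,ds+\lambda(1-t-b).$$
The increment $\omega_b$ has cancelled, so this expression is differentiable in $b$. At $b=0$,
$$
\begin{aligned}
-\dot A=\frac1\theta\sum_j\Big\{&\psi(Z_{j,0})\chi(t)^2+\big[2\eta^2-\psi(Z_{j,2})\chi(t+2)^2\big]\\
&+\int_0^2\big(q(Z_{j,s})\chi(t+s)\big)^2\big[\gamma-\nabla h_j(p_s)\cdot\dot p_s\big]\,ds\Big\}.
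\end{aligned}
$$
The first term is $\succeq0$ as before. The second is $\succeq0$ because $|\psi(Z_{j,2})|\preceq2$ and $|\chi(t+2)|\preceq\eta$. The third is $\succeq0$ by Lemma B.2(a). Thus $-\dot A\succeq0$.

**Passage to $V$.** The path $\vartheta_b\omega$ has the same law as $\omega$ and is independent of $\omega_b$. Therefore
$$\mathbb E\,V(t+b,\ x+bf(x)+\omega_b)=\mathbb E\,\Psi(A_b).$$
The derivative of the left side at $b=0^+$ is $\mathcal LV(t,x)$. On the right, for fixed $(t,x)$ and $b\le1$, the derivative is bounded uniformly in $\omega$. We may differentiate under the expectation and obtain
$$-\mathcal LV=\mathbb E\big[Q(A)^2(-\dot A)\big].$$
We also have
$$\Psi(A)=A\int_0^1Q(\zeta A)^2\,d\zeta,\qquad\Psi(A)-1=(A-1)\int_0^1Q(1+\zeta(A-1))^2\,d\zeta.$$
Every factor $Q(\cdot)$ here has norm at most $e^{CmK_2}$. Use the second identity on $\Omega$ and the first on its complement. Lemma A.1(1) yields
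$$V\succeq0,\qquad-\mathcal LV\succeq0,\qquad V-\mathrm{Prob}[\Omega]\succeq_j0\quad\forall j. \tag{9}$$
Since $\log(1/\eta)\le Cm\log M$, the cost in (9) is at most
$$K=CmK_2\le Cm^2\theta^{-2}\delta^{-5}\log M\le C\ell^{10}\delta^{-19}\log M. \tag{10}$$

### C.4 The Objective

Pointwise, $\psi(Z)\le\eta+2(Z+2\gamma)_+^2/\gamma^2$ on $[-R_0,R_0]$. Moreover $0\le\chi\le2$ on $[0,2]$, and $\chi\le\eta$ on $[1+2\theta,2]$. Hence
$$0\le A(0,x_0;\omega)\le\frac{14M\eta}\theta+\frac{8Y^2}{\theta\gamma^2}.$$
The right side equals $a_0$ when $Y=0$, and is always at most $\bar A$. Since $\Psi$ is increasing, (6) and (8) give
$$\int V(0,\cdot)\,d\mu_0\le\Psi(a_0)+\mathrm{Prob}[Y>0]+\mathbb E[\Psi(\bar A)-1]\le P_\delta(\mu_0)+3\varepsilon. \tag{11}$$

### C.5 Truncation

Let $\tilde V=(1+2\varepsilon)V$. Since $(1+2\varepsilon)(1-\varepsilon)\ge1$, (9) gives $\tilde V\succeq0$, $\ -\mathcal L\tilde V\succeq0$ and $\tilde V-1\succeq_j0$ at cost $CK$. In particular $\|\tilde V\|\le e^{CK}$.

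Let $V_N$ be the degree-$N$ Taylor polynomial of $\tilde V$. By A2 and A3, a monomial $z$ of degree $i$ satisfies $\|\mathcal Lz\|_1\le3\Lambda^2i^2$. Thus
$$\|\tilde V-V_N\|_1+\|\mathcal L\tilde V-\mathcal LV_N\|_1\le Ce^{CK}(2/3)^N.$$
Take $N=\lceil C(K+\ell)\rceil$ and $k=2N+D$. Lemma A.2 gives
$$V_N+\varepsilon\in\Sigma_k,\qquad-\mathcal LV_N+\varepsilon\in\Sigma_k,\qquad V_N-1+\varepsilon\in\Sigma^j_k.$$
So $v=V_N+\varepsilon(2-t)$ is feasible for (2), at this order and at all higher orders. By (11), its objective is at most
$$(1+2\varepsilon)(P_\delta(\mu_0)+3\varepsilon)+3\varepsilon\le P_\delta(\mu_0)+9\varepsilon.$$
The bound on $k$ follows from (10), and the lower bound on $d_k$ is (3). ∎

## Appendix D: Removal of the Margin

Put $\Xi=\log(M/\varepsilon)$, $\ s_1=(c\nu\varepsilon)^2/\Xi^3$ and $\delta=s_1^2$, with $c$ small. We show that $P_\delta(x)-P(x)\le C\varepsilon$ for every $x\in X$. Theorem 4.2 then follows from Theorem 4.1 and (3), after rescaling $\varepsilon$.

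Start the process at $z\in X$ and fix $s\le1$. A union bound over the $n\le M$ coordinates gives $\sup_{t\le s}|\omega_t|_\infty\le C\sqrt{s\Xi}$, except with probability $\varepsilon$. On this event, A2 and Taylor's formula give
$$|h_j(x_t)-h_j(z)|\le C\sqrt{s\Xi},\qquad|h_j(x_t)-h_j(z)-\nabla h_j(z)\cdot\omega_t|\le Cs\Xi \tag{12}$$
for all $j$ and all $t\le s\wedge\tau_0$. We split the event $\{\tau_\delta\le1<\tau_0\}$ in two, using the strong Markov property each time.

**Case $\tau_\delta\le1-\delta$.** At $z=x_{\tau_\delta}$, some hazard has $-\delta\le h_j(z)<0$. Apply (12) with $s=\delta$. Except with probability $\varepsilon$, survival forces the Brownian motion $\nabla h_j(z)\cdot\omega_t$ to stay below $C\delta\Xi$ for a time $\delta$. Its variance rate is at least $\nu^2$ by A5. The reflection principle bounds this probability by $C\sqrt\delta\,\Xi/\nu\le C\varepsilon$.

**Case $1-\delta<\tau_\delta\le1$.** By (12) with $s=\delta$, except with probability $\varepsilon$ we have $\bar h(x_1)\in[-Cs_1\Xi,0)$. Now condition on the past at time $1-s_1$, put $z=x_{1-s_1}$, and apply (12) with $s=s_1$. This discards a further event of probability $\varepsilon$.

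For small $c$, a hazard with $h_j(z)<-\nu$ cannot reach the interval $[-Cs_1\Xi,0)$ at time $1$. Therefore
$$\max_{j:\ h_j(z)\ge-\nu}\big[h_j(z)+\nabla h_j(z)\cdot(\omega_1-\omega_{1-s_1})\big]$$
lies in a fixed interval of length $Cs_1\Xi$. The variances are at least $\nu^2s_1$ by A5. Lemma 2.2 bounds this probability by $C\sqrt{s_1}\,\Xi^{3/2}/\nu\le C\varepsilon$. ∎

## Appendix E: Sparse Networks

Under A6, a coordinate of $p^l_s$ depends on at most $(\Delta+1)^l$ state variables. The corresponding coordinate of $\dot p^l_s$ depends on at most $(\Delta+1)^{l+1}$. So all terms with a given hazard index $j$ in Section C.3 involve a common set of at most $w_0=(\Delta+1)^{r+2}$ state variables. The minimality of $r$ gives $w_0\le C_\Delta/\delta$.

The rules of Lemma A.1 can be applied within the subalgebra in those variables and $t$. Hence the certificates of $A$, $-\dot A$ and $A-1$ use only squares of series whose monomials have width at most $w_0$. The monomials of $A$ obey the same bound.

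Passing to $V$ multiplies these series by polynomials of degree $m$ in $A$. This gives width at most $w_1=(m+1)w_0$. Series with such monomials form a closed subspace of $\mathcal A$, which is preserved by truncation.

The residuals in Lemma A.2 then have width at most $2w_1+\Delta$, and so do the squares that absorb them. Finally,
$$2w_1+\Delta\le C_\Delta\ell^4\delta^{-6}\le C_\Delta(\ell/\delta^2)^4.$$
There are at most $(k+1)(nk+1)^w$ monomials of degree at most $k$ and width at most $w$. For fixed $w$, $n\le M$ and $k=O(\log M)$, this count is polynomial in $M$, and so is the SDP size. ∎

## Appendix F: Proof of the Lower Bounds

**(a)** Take $f=0$ and $\sigma=\sigma_0I$ with $\sigma_0=1/(10\sqrt{\log n})$. The hazards are the faces, and $\mu_0$ is uniform on $[-\frac12,\frac12]^n$. To reach $\bar h\ge-\frac12$, some coordinate must move by more than $\frac15$. Hence
$$P_{1/2}(\mu_0)\le2n\,e^{-1/(50\sigma_0^2)}=2/n.$$

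Let $e_i$ be the orthonormal Legendre polynomials on $[-\frac12,\frac12]$, and put $H(z)=\sum_{i\le2k}e_i(1)e_i(z)$. On that interval $|H|\le(2k+1)^216^k\le144^k$. With $a=144^{-k}$, the measure
$$\pi=a\,\delta_1+(1-aH(z))\,\mathbf 1_{[-1/2,1/2]}(z)\,dz$$
is nonnegative, where $\delta_1$ is the point mass at $1$. By the reproducing property of $H$, it has the same moments as the uniform law up to degree $2k$.

A feasible $v(0,\cdot)$ has degree at most $2k$, is nonnegative on $X$, and is at least $1$ on $\partial X$. Therefore
$$\int v(0,\cdot)\,d\mu_0=\int v(0,\cdot)\,d\pi^{\otimes n}\ge1-(1-a)^n.$$
For $k\le(\log n)/10$ we have $a\ge n^{-1/2}$, which proves (a).

**(b)** We use the 3XOR lower bound of Grigoriev and Schoenebeck [17]. For large $n$, there is an average $F(z)$ of signed multilinear cubic monomials with $F\le\frac14$ on $\{\pm1\}^n$, together with a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $cn$. Within this degree range,
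$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}s^2\ge0,\qquad\tilde{\mathbb E}[(z_i^2-1)s]=\tilde{\mathbb E}[(F-1)s]=0.$$

Take $f=0$ and $\sigma=0$, and add the hazard $F(2x)-\frac34$ to the faces. By multilinearity, $\bar h\le-\frac12$ on $X_0$, so $P_{1/4}=0$ there.

Substitute $t=0$ and $x=z/2$. The functional $\tilde{\mathbb E}$ is then nonnegative on the truncated quadratic modules of $X_0$ and of the new hazard. For $2k\le cn$, every feasible pair satisfies $\bar p\ge\tilde{\mathbb E}\,v(0,\cdot)\ge1$.

**(c)** Take $f_i=\frac34$ and $\sigma=0$, with the faces as hazards. On $\{\pm\frac12\}^n$, both $P$ and $P_{1/2}$ equal the OR of the events $x_i=\frac12$.

By Nisan and Szegedy [18], a polynomial within $\frac13$ of OR on this cube has degree $\Omega(\sqrt n)$. So for $k\le c\sqrt n$, (3) shows that every feasible $v$ has $v(0,x)-P_{1/2}(x)\ge\frac13$ at some vertex. The feasible set is convex, and the probability measures on the vertices form a compact simplex. The minimax theorem gives one measure $\mu_0$ with
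$$\int(v(0,\cdot)-P_{1/2})\,d\mu_0\ge\tfrac13$$
for all feasible $v$. ∎
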